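\documentclass[1p,nopreprintline]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\PR}{\mathcal{P}_{\textrm{R}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{Necessary and sufficient conditions for exact convex relaxation of bioprocesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the convex relaxation of bioprocess optimization due to Taylor, Rapaport, and Dochain is exact. For a given network, we give a test that is necessary and sufficient for exactness under all kinetics with prescribed slopes. It does not involve the optimal solution and applies over any time horizon. We also classify reaction schemes. A combinatorial condition guarantees exactness on every network in transient, periodic, and steady state operation. For every scheme that violates it, the relaxation can be inexact and the original problem is NP-hard. We use the results to prove exactness in a wastewater treatment problem for which it had been observed numerically.
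\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}
We study the optimization of networks of biochemical reactors. The problem is nonconvex because each reaction rate must equal a nonlinear function of the concentrations. Taylor, Rapaport, and Dochain~\cite{TRD} relax this equality to an inequality, which yields a second-order cone program for several standard growth rates. Their main theorem says that the relaxation is exact if a certain vector, evaluated at the optimal solution, is positive. Their corollaries for the transient case avoid the optimal solution, but shrink the time step while holding the number of periods fixed, and so only cover short intervals. State constraints and periodic operation are excluded, and a characterization of exactness is left open.

The relaxation originates in~\cite{TR}, where it is shown to be exact for a single reaction in steady state under a condition on the derivatives of the kinetics. It has since been used for predictive control~\cite{Taylor25}. The nearest general theory is that of monotone systems with convex or concave dynamics, for which relaxations of this type are exact~\cite{RB,SL,KZ}. In particular, Schmitt and Lygeros~\cite{SL} prove exactness for a traffic model by finding coordinates in which it is monotone. All of these conditions are sufficient. They do not say whether suitable coordinates exist, or what happens when they do not.

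Our main results replace the conditions of~\cite{TRD} with characterizations.
\begin{itemize}
\item In Section~\ref{given}, we give a necessary and sufficient condition for exactness under all kinetics with slopes in prescribed sets (Theorem~\ref{Thtest}). For a linear objective it is a finite list of linear inequalities, each obtained from one simulation. In the setting of~\cite{TRD}, it only requires a bound on the time step that is independent of the horizon and the flows. The condition remains necessary within the Monod and Contois families (Corollaries~\ref{CorMonod} and~\ref{CorContois}).
\item In Section~\ref{all}, we give a condition on the reaction scheme that guarantees exactness for every network, horizon, and time step, with state constraints and without slope bounds (Theorem~\ref{Thall}).
\item In Section~\ref{hard}, we prove that for every other scheme the relaxation can be inexact and the nonconvex problem is NP-hard (Theorem~\ref{Thhard}).
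\end{itemize}

We borrow two tools. For polytopic slope sets, the linear algebra in Lemma~\ref{LemZ} is essentially that of hidden Minkowski matrices and their canonical form~\cite{CP,ML,Morris}; we give a direct proof in the generality we need. The proof of Theorem~\ref{Thall} combines the monotonicity principle of~\cite{RB,SL} with a network version of the reaction coordinates of~\cite{ADS} and the classical maximal subsolution argument.

In Section~\ref{app}, we remove the derivative condition of~\cite{TR} for biogas maximization, find precisely the horizons over which the relaxation is exact for two competing reactions, and prove exactness for the wastewater problem in~\cite{TRD}.

\section{Setup}\label{setup}
We follow the model of~\cite{TRD}. Inequalities between vectors or matrices are entrywise, $e_k$ is a unit vector, and $\one$ is a vector of ones.

\subsection{Network modeling}
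There are $s$ tanks, whose volumes form the positive diagonal matrix $V$. Tank $i$ has inflow $Q_i^{\textrm{in}}\geq0$ and outflow $Q_i^{\textrm{out}}\geq0$, and $C=\textrm{diag}[Q_i^{\textrm{in}}]$. Flow and diffusion between tanks are described by a compartmental matrix $N$, whose off-diagonal entries are nonnegative and whose $i$th column sums to $-Q_i^{\textrm{out}}$. The network is outflow connected if material in any tank can reach a tank with positive outflow. $N$ and $C$ may vary with time.

\subsection{Microbial growth}
Each tank holds $m$ species, which take part in $r$ reactions. Tank $i$ has concentrations $\xi_i\in\mathbb{R}^m_+$, reaction rates $T_i\in\mathbb{R}^r$, and stoichiometric matrix $\kappa_i\in\mathbb{R}^{m\times r}$. A reaction consumes the species with negative entries in its column. We assume that the reactions do not create mass, i.e., that there is a vector $\pi>0$ with $\pi^{\top}\kappa_i\leq0$ for all $i$.

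The kinetics of each reaction are a continuous, concave function of $\xi_i\in\mathbb{R}^m_+$, which may depend on the tank and on time. We call the kinetics \emph{physical} if they are nonnegative and each vanishes whenever a species that its reaction consumes is absent. Physical kinetics are nondecreasing, because they are concave and bounded below on $\mathbb{R}^m_+$.

\subsection{Discretization in time}
A hat denotes the Kronecker product with the $m\times m$ identity. The implicit Euler method with step $\Delta$ gives
\begin{equation}\label{euler}
\hat V\frac{\xi(n)-\xi(n-1)}{\Delta}=\hat V\textrm{diag}[\kappa_i]T(n)+\hat N(n)\xi(n)+\hat C(n)\xi^{\textrm{in}}(n),\quad n=1,\dots,\tau,
\end{equation}
where $\xi^{\textrm{in}}(n)\geq0$ is the influent. We impose either an initial condition, $\xi(0)=\xi_0\geq0$, or periodicity, $\xi(0)=\xi(\tau)$. In the latter case we assume that the network is outflow connected in each period. Steady state is the periodic case with $\tau=1$.

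We refer to a pair $c=(i,n)$ as a \emph{cell}, and stack all variables over the cells. Then (\ref{euler}) becomes
\begin{equation}\label{dyn}
\hat A\xi=KT+u.
\end{equation}
Here $K$ is block diagonal with block $\kappa_i$ in cell $(i,n)$, and $A\in\mathbb{R}^{s\tau\times s\tau}$ is defined by
\[
(Ax)(n)=(x(n)-x(n-1))/\Delta-V^{-1}N(n)x(n),
\]
with $x(0)=0$ under an initial condition and $x(0)=x(\tau)$ under periodicity. The \emph{input} $u\geq0$ has blocks $\hat V^{-1}\hat C(n)\xi^{\textrm{in}}(n)$, with $\xi_0/\Delta$ added to the first under an initial condition. We write $\xi_c$ for the state of cell $c$, and $\xi^a,T^j\in\mathbb{R}^{s\tau}$ for the entries belonging to species $a$ and reaction $j$.

Multiplying row $(i,n)$ by $-V_{ii}$ turns $A$ into the compartmental matrix of a network of cells, in which $(i,n)$ also sends the flow $V_{ii}/\Delta$ to $(i,n+1)$. In the last period this flow either exits or returns to the first period. This network is outflow connected, so $A$ is a nonsingular M-matrix~\cite{JS}. We use three standard consequences~\cite{BP}: $A^{-1}\geq0$; every principal submatrix of $A$ has a nonnegative inverse; and for diagonal $D\geq0$, the inverse of $A+D$ is nonnegative with the same zero pattern as $A^{-1}$. We can thus write (\ref{dyn}) as
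\begin{equation}\label{affine}
\xi=h+GT,\qquad h=\hat A^{-1}u,\quad G=\hat A^{-1}K.
\end{equation}

\subsection{Problem statement}
Let $\phi(\xi)$ be the stacked vector of all $p=rs\tau$ kinetics. A \emph{trajectory} is a pair $(\xi,T)\geq0$ that satisfies (\ref{dyn}) and $T=\phi(\xi)$. The problem is
\begin{subequations}
\begin{align}
\mathcal{P}\quad&\min\;\mathcal{F}(\xi,T)\\
\textrm{such that}\quad&T=\phi(\xi)\label{growth}\\
&\hat A\xi=KT+u,\quad\xi\geq0,\quad T\geq0,\quad u\in\mathcal{U}\\
&\mathcal{G}(\xi,T)\leq0.\label{side}
\end{align}
\end{subequations}
The set $\mathcal{U}$ describes the available inputs, e.g., the ways to allocate sewage over plants. The side constraints (\ref{side}) can represent concentration limits. $\mathcal{F}$ and $\mathcal{G}$ may also depend on $u$, which we suppress.

The following lemma provides trajectories. Fix $u$ and a number $R\geq\max_c\pi^{\top}h_c/\min_a\pi_a$. Let $\bar\phi(\xi)$ be the value of $\phi$ after each entry of $\xi$ is projected onto $[0,R]$.

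\begin{lemma}\label{Lemexist}
If the kinetics are physical, the equations $T=\bar\phi(\xi)$, $\xi=h+GT$ have a solution, and every solution is a trajectory.
\end{lemma}
\begin{proof}
$\bar\phi$ is continuous and bounded, so Brouwer's theorem gives a solution. Any solution has $T\geq0$. Let $\mathcal{Z}$ be the set of cells in which $\xi^a<0$. In these cells the reactions that consume $a$ have zero rate, so $(A\xi^a)_{\mathcal{Z}}\geq0$. The off-diagonal entries of $A$ are nonpositive, so $A_{\mathcal{ZZ}}\xi^a_{\mathcal{Z}}\geq0$, and hence $\xi^a_{\mathcal{Z}}\geq0$. Therefore $\mathcal{Z}$ is empty. Because $\pi^{\top}\kappa_iT_c\leq0$ in every cell and $A^{-1}\geq0$, we also have $\pi^{\top}\xi_c\leq\pi^{\top}h_c$. All entries of $\xi$ thus lie in $[0,R]$, and $\bar\phi(\xi)=\phi(\xi)$.
\end{proof}

\section{Convex relaxation}\label{relax}
The relaxation $\PR$ of~\cite{TRD} replaces (\ref{growth}) with
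\[
T\leq\phi(\xi).
\]
It does not matter below whether $\PR$ retains $T\geq0$: our proofs of exactness do not use this constraint, and our counterexamples satisfy it.

We say that $\PR$ is \emph{exact} if for each of its feasible points there is a feasible point of $\mathcal{P}$ with no greater cost. The optimal values then agree, and if $\PR$ has an optimal solution, it has one that solves $\mathcal{P}$. Our proofs always obtain the point of $\mathcal{P}$ without changing the input.

For $k=1,\dots,p$, let $\mathcal{J}_k$ be a nonempty, compact, convex set of row vectors supported on the cell of the $k$th rate. Let $\mathcal{J}$ be the set of matrices whose $k$th row lies in $\mathcal{J}_k$ for each $k$. We say that $\phi$ \emph{has slopes in} $\mathcal{J}$ if for all $\xi,\xi'\geq0$ there is a $J\in\mathcal{J}$ with
\begin{equation}\label{slopes}
\phi(\xi')-\phi(\xi)=J(\xi'-\xi).
\end{equation}
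By the mean value theorem and continuity, this holds if each $\phi_k$ has a gradient in $\mathcal{J}_k$ at every $\xi>0$.

\begin{example}[Monod growth with exogenous biomass]\label{ex:monod}
Let $\phi_k=\mu\bar X_kS/(k_{\textrm{M}}+S)$, where $S$ is a substrate and the biomass is a parameter, $0\leq\bar X_k\leq X_k^{\max}$, with $X_k^{\max}>0$. We take $\mathcal{J}_k$ to be the interval $[0,\mu X_k^{\max}/k_{\textrm{M}}]$ in the coordinate of $S$.
\end{example}

\begin{example}[Contois growth]\label{ex:contois}
Let $\phi_k=\mu SX/(k_{\textrm{C}}X+S)$. With $t=S/(k_{\textrm{C}}X+S)$, the gradient is $[\mu(1-t)^2/k_{\textrm{C}},\;\mu t^2]$. We take $\mathcal{J}_k$ to be the convex hull of this curve over $0\leq t\leq1$.
\end{example}

\section{Exactness}\label{exact}

\subsection{A given network}\label{given}
In this subsection $\mathcal{F}$ is convex and differentiable. Define
\[
w(\xi,T)=-\nabla_T\mathcal{F}(\xi,T)-G^{\top}\nabla_{\xi}\mathcal{F}(\xi,T),\qquad B(J)=I-JG,\qquad\rho(J,w)=B(J)^{-\top}w.
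\]
The vector $w$ is the marginal benefit of the reaction rates. When $w$ and the Jacobian $J$ of $\phi$ are evaluated at an optimal solution, $\rho(J,w)$ is the multiplier of the relaxed growth constraint computed in~\cite{TRD}. Theorems~1 and~2 of~\cite{TRD} say that $\PR$ is exact if this vector is positive. Our only standing hypothesis is that some linear objective, which need not be related to $\mathcal{F}$, meets that condition for all slopes.

\begin{assumption}\label{As}
$B(J)$ is invertible for all $J\in\mathcal{J}$, and there is a $w^0\in\mathbb{R}^p$ such that $\rho(J,w^0)>0$ for all $J\in\mathcal{J}$.
\end{assumption}

Let $\bar\kappa$ be the largest absolute column sum of any $\kappa_i$, and $\bar J$ that of any $J\in\mathcal{J}$. We call the reactions \emph{acyclic} if the species can be numbered so that each reaction consumes exactly one species, produces only species of higher index, and has slopes that are nonnegative in the consumed species and zero in the others. Several reactions may consume the same species.

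\begin{lemma}\label{LemAs}
Assumption~\ref{As} holds, for any horizon, in each of the following cases.
\begin{enumerate}
\item[(a)] There is an initial condition and $\Delta\bar\kappa\bar J<1/2$.
\item[(b)] The reactions are acyclic.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\|x\|_V=\sum_iV_{ii}\|x_i\|_1$. The matrix $I-\Delta V^{-1}N(n)$ has a nonnegative inverse and satisfies $\one^{\top}V(I-\Delta V^{-1}N(n))\geq\one^{\top}V$, so its inverse is nonexpansive in this norm. By (\ref{euler}),
\[
\|(GT)(n)\|_V\leq\Delta\bar\kappa\sum_{n'\leq n}\|T(n')\|_V.
\]
Choose $\theta\in(0,1)$ with $\gamma=\Delta\bar\kappa\bar J/(1-\theta)<1/2$, and let $\|T\|=\sum_n\theta^n\|T(n)\|_V$. In the induced norm $\|JG\|\leq\gamma$, so $B(J)^{-1}=I+E$ with $\|E\|\leq\gamma/(1-\gamma)<1$. With $w^0_k=\|e_k\|$ we obtain
\[
\rho_k(J,w^0)=w^{0\top}(e_k+Ee_k)\geq\|e_k\|-\|Ee_k\|>0.
\]

(b) When ordered by species, $\hat A-KJ$ is block lower triangular. Its off-diagonal blocks are nonpositive, and its diagonal blocks are $A+D_a$ with $D_a\geq0$ diagonal. It therefore has a nonnegative, block lower triangular inverse. Since $\det B(J)=\det(I-GJ)\neq0$, $B(J)$ is invertible, and $GB(J)^{-1}=(\hat A-KJ)^{-1}K$.

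Let $f$ have all entries of species $a$ equal to the $a$th power of $\theta>0$, and let $w^0=-G^{\top}f$. Then $\rho(J,w^0)=-K^{\top}(\hat A-KJ)^{-\top}f$. If reaction $j$ consumes species $a$, its entry in cell $c=(i,n)$ is
\[
\theta^a\left(|(\kappa_i)_{aj}|\left((A+D_a)^{-\top}\one\right)_c+O(\theta)\right).
\]
By compactness of $\mathcal{J}$, the first term in the parentheses has a positive lower bound and the error term is uniform. It remains to take $\theta$ small.
\end{proof}

We now construct the test. Let $\psi$ be the concave map with entries $\psi_k(x)=\min_{J_k\in\mathcal{J}_k}J_kx$, and consider the equation
\begin{equation}\label{impulse}
z=e_k+\psi(Gz).
\end{equation}
It describes the network with zero input after a unit impulse in the $k$th rate, when every reaction responds with the lowest rate that its slopes allow.

\begin{lemma}\label{LemZ}
Under Assumption~\ref{As}, (\ref{impulse}) has a unique solution $z^k$. It is the unique maximizer of $w^{0\top}z$ subject to $z\leq e_k+\psi(Gz)$. The matrix $Z=[z^1,\dots,z^p]$ is invertible, and
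\begin{equation}\label{factor}
Z^{-1}B(J)^{-1}\geq I\quad\textrm{for all }J\in\mathcal{J}.
\end{equation}
\end{lemma}
\begin{proof}
Let $J$ minimize $\rho_k(J,w^0)$ over $\mathcal{J}$, and let $z=B(J)^{-1}e_k$. The rows of a matrix in $\mathcal{J}$ can be chosen independently, so there is a $J'\in\mathcal{J}$ with $J'Gz=\psi(Gz)$. Then $B(J')z=e_k+v$, where $v=JGz-\psi(Gz)\geq0$. Hence
\[
\rho_k(J,w^0)=w^{0\top}z=\rho_k(J',w^0)+\rho(J',w^0)^{\top}v.
\]
The minimality of $J$ and $\rho(J',w^0)>0$ force $v=0$, so $z$ solves (\ref{impulse}).

Now let $z^k$ be any solution, and choose $J^k\in\mathcal{J}$ with $J^kGz^k=\psi(Gz^k)$. Then $B(J^k)z^k=e_k$, and so
\begin{equation}\label{attain}
w^{\top}z^k=\rho_k(J^k,w)\quad\textrm{for every }w\in\mathbb{R}^p.
\end{equation}
If $z\leq e_k+\psi(Gz)$, then $B(J^k)(z^k-z)\geq0$. Multiplying by $\rho(J^k,w^0)^{\top}$ gives $w^{0\top}z\leq w^{0\top}z^k$, with equality only if $z=z^k$. This proves both uniqueness claims.

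Finally, fix $J\in\mathcal{J}$ and let $P=I-B(J)Z$. Its $k$th column is $JGz^k-\psi(Gz^k)\geq0$. The positive vector $\rho=\rho(J,w^0)$ satisfies $\rho^{\top}(I-P)=w^{0\top}Z$, which is positive by (\ref{attain}). The spectral radius of $P$ is therefore less than one. Thus $B(J)Z=I-P$ is invertible, with inverse $I+P+P^2+\cdots\geq I$.
\end{proof}

$Z$ does not depend on the objective or the input. Define
\[
\Theta(\xi,T)=Z^{\top}w(\xi,T),
\]
and let $\Pi(u)$ be the polyhedron of pairs $(\xi,T)\geq0$ that satisfy (\ref{dyn}).

\begin{theorem}\label{Thtest}
Let Assumption~\ref{As} hold, let the input $u$ be fixed, and omit the side constraints.
\begin{enumerate}
\item[(i)] Suppose that $\phi$ has slopes in $\mathcal{J}$ and that $(\xi^*,T^*)$ is a trajectory. Then it is the only one. If $\Theta(\xi^*,T^*)\geq0$, every feasible point of $\PR$ satisfies
\begin{equation}\label{bound}
\mathcal{F}(\xi,T)\geq\mathcal{F}(\xi^*,T^*)+\Theta(\xi^*,T^*)^{\top}(\phi(\xi)-T).
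\end{equation}
\item[(ii)] Suppose that $\phi$ has slopes in $\mathcal{J}$, a trajectory $(\xi^*,T^*)>0$, and Jacobian $J\in\mathcal{J}$ at $\xi^*$. If $\rho(J,w(\xi^*,T^*))$ has a negative entry, $\PR$ is not exact.
\item[(iii)] Suppose that $\Pi(u)$ contains a strictly positive point, as it does when $h>0$. Then $\PR$ is exact for all $\phi$ that have slopes in $\mathcal{J}$ and admit a trajectory if and only if
\begin{equation}\label{test}
\Theta\geq0\quad\textrm{on }\Pi(u).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $w^*=w(\xi^*,T^*)$.

(i) Let $(\xi,T)$ be feasible for $\PR$, and let $\sigma=\phi(\xi)-T\geq0$. By (\ref{affine}) and (\ref{slopes}), there is a $J\in\mathcal{J}$ with
\[
T^*-T=\phi(\xi^*)-\phi(\xi)+\sigma=JG(T^*-T)+\sigma.
\]
Thus $T^*-T=B(J)^{-1}\sigma$. If $\sigma=0$ then $T=T^*$, which proves uniqueness. By (\ref{factor}), $T^*-T=Zv$ with $v\geq\sigma$. Convexity gives
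\[
\mathcal{F}(\xi,T)-\mathcal{F}(\xi^*,T^*)\geq w^{*\top}(T^*-T)=\Theta(\xi^*,T^*)^{\top}v\geq\Theta(\xi^*,T^*)^{\top}\sigma.
\]

(ii) Choose $v>0$ with $\rho(J,w^*)^{\top}v<0$. Let $T=T^*-\epsilon B(J)^{-1}v$ and $\xi=h+GT$. Then
\[
\phi(\xi)-T=\epsilon v+o(\epsilon),\qquad\mathcal{F}(\xi,T)=\mathcal{F}(\xi^*,T^*)+\epsilon\rho(J,w^*)^{\top}v+o(\epsilon).
\]
For small $\epsilon>0$ this point is positive, is feasible for $\PR$, and costs less than the only trajectory.

(iii) Sufficiency follows from (i). Suppose that $\Theta_k<0$ somewhere on $\Pi(u)$. $\Theta$ is continuous and the positive points are dense in $\Pi(u)$, so $\Theta_k<0$ at some $(\xi^*,T^*)>0$ in $\Pi(u)$. This point is a trajectory of the kinetics $\phi(\xi)=T^*+J^k(\xi-\xi^*)$. By (\ref{attain}), $\rho_k(J^k,w^*)=\Theta_k(\xi^*,T^*)<0$, and (ii) applies.
\end{proof}

For a linear objective, $\Theta$ is a constant vector, and the benefits $w$ that pass the test form the simplicial cone $Z^{\top}w\geq0$. For a quadratic objective, (\ref{test}) amounts to $p$ linear programs. By Lemma~\ref{LemZ}, each column of $Z$ solves a convex program. Under an initial condition it is also an implicit Euler simulation with kinetics $\psi$.

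The test is the weakest condition that makes the multiplier of~\cite{TRD} nonnegative for all slopes. Indeed, (\ref{attain}) shows that $Z^{\top}w\geq0$ is necessary for this. When it holds, (\ref{factor}) and (\ref{attain}) give $(Z^{\top}w)_k=\min_{J\in\mathcal{J}}\rho_k(J,w)$.

We now restore the variable inputs and side constraints.

\begin{corollary}\label{Corside}
Let Assumption~\ref{As} hold, and let the kinetics be physical with slopes in $\mathcal{J}$. Suppose that $\mathcal{F}$ and each entry of $\mathcal{G}$ is convex, is differentiable, and, taken as the objective, satisfies (\ref{test}) for all $u\in\mathcal{U}$. Then $\PR$ is exact. If (\ref{test}) is strict for $\mathcal{F}$, every optimal solution of $\PR$ solves $\mathcal{P}$.
\end{corollary}
\begin{proof}
Given a feasible point of $\PR$, Lemma~\ref{Lemexist} provides a trajectory with the same input. By (\ref{bound}), passing to it increases neither $\mathcal{F}$ nor $\mathcal{G}$. In the strict case it decreases $\mathcal{F}$ unless $T=\phi(\xi)$.
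\end{proof}

The affine kinetics in the proof of Theorem~\ref{Thtest}(iii) need not be physical. The next two corollaries show that the test is also necessary for the usual growth rates. In both, $\mathcal{F}$ is linear and there are no side constraints.

\begin{corollary}\label{CorMonod}
Let the reactions be acyclic with the Monod kinetics of Example~\ref{ex:monod}, and suppose that $h>0$ for some input. Then $\PR$ is exact for every input and all biomasses $0\leq\bar X_k\leq X_k^{\max}$ if and only if $\Theta\geq0$.
\end{corollary}
\begin{proof}
Sufficiency follows from Lemma~\ref{LemAs}(b) and Corollary~\ref{Corside}. Suppose $\Theta_k<0$. By (\ref{attain}) and continuity, $\rho_k(J,w)<0$ for some $J\in\mathcal{J}$ with no zero row. Choose positive biomasses for which $J$ is the Jacobian of $\phi$ at zero, and an input $u$ with $h>0$. The Monod function is smooth around zero. By the inverse function theorem, $\hat A\xi-K\phi(\xi)=\epsilon u$ has a solution
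\[
\xi=\epsilon(\hat A-KJ)^{-1}u+o(\epsilon).
\]
As in the proof of Lemma~\ref{LemAs}(b), the block of $(\hat A-KJ)^{-1}u$ for species $a$ is at least $(A+D_a)^{-1}u^a$. This is positive because $A^{-1}u^a$ is. For small $\epsilon>0$, the input $\epsilon u$ thus has a positive trajectory whose Jacobian is arbitrarily close to $J$, and Theorem~\ref{Thtest}(ii) applies.
\end{proof}

A gradostat has one reaction, with $\xi_i=[S_i,X_i]^{\top}$ and $\kappa_i=[-1/y,1]^{\top}$ for a yield $y>0$.

\begin{corollary}\label{CorContois}
Consider a gradostat with fixed Contois kinetics as in Example~\ref{ex:contois}, a fixed initial condition, and $\Delta\bar\kappa\bar J<1/2$. Suppose that there is no diffusion, that the flows form no directed cycle, and that $Q_i^{\textrm{in}}(n)>0$ for all $i$ and $n$. Then $\PR$ is exact for every influent if and only if $\Theta\geq0$.
\end{corollary}
\begin{proof}
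Sufficiency follows from Lemma~\ref{LemAs}(a) and Corollary~\ref{Corside}. Suppose $\Theta_k<0$. Each row of $J^k$ minimizes a linear function, and can therefore be taken on the curve in Example~\ref{ex:contois}. By continuity, there is a state $\zeta>0$ whose Jacobian $J$ has $\rho_k(J,w)<0$.

Let $\xi_c=M_c\zeta_c$ with scalars $M_c>0$. The kinetics are homogeneous, so the Jacobian at $\xi$ is also $J$. Order the cells so that $A$ is lower triangular. Then $(\xi,\phi(\xi))$ satisfies (\ref{dyn}) with
\[
u_c=M_c\left(A_{cc}\zeta_c-\kappa_i\phi_c(\zeta_c)\right)+\sum_{c'<c}A_{cc'}\xi_{c'}.
\]
The vector in parentheses is positive because $A_{cc}\geq1/\Delta>\mu$ and the kinetics are at most $\mu X$. By choosing the $M_c$ one after another, we can make every entry of $u$ exceed those of $\xi_0/\Delta$. This input comes from a positive influent, and Theorem~\ref{Thtest}(ii) applies.
\end{proof}

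Lemma~\ref{LemZ} and Theorem~\ref{Thtest} use the dynamics only through (\ref{affine}). Whenever Assumption~\ref{As} holds, they therefore extend to other linear multistep methods and to additional linear terms such as biomass death.

\subsection{All networks and horizons}\label{all}
We now ask when exactness follows from the reactions alone. A \emph{scheme} consists of
\begin{itemize}
\item a rational stoichiometric matrix $\kappa$ with columns $\kappa^1,\dots,\kappa^r$, which does not create mass;
\item for each reaction $j$, a nonempty set of species $\mathcal{D}_j$ containing those that it consumes; and
\item a rational matrix $H$ with $m$ columns, which defines the \emph{outputs} $H\xi_c$, e.g., weighted sums of pollutants.
\end{itemize}
An \emph{instance} of the scheme is a problem $\mathcal{P}$ in which $\kappa_i=\kappa$, the kinetics are physical, the kinetics of reaction $j$ depend only on the species in $\mathcal{D}_j$, and, for each input, $\mathcal{F}$ and $\mathcal{G}$ are nondecreasing functions of the outputs. The network, step, horizon, boundary condition, and $\mathcal{U}$ are arbitrary. We do not make Assumption~\ref{As}.

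We first discard whatever cannot affect the outputs. Let $\mathcal{A}$ and $\mathcal{B}$ be the smallest sets of species and reactions, respectively, such that
\begin{itemize}
\item $j\in\mathcal{B}$ if $H\kappa^j\neq0$ or if $\kappa_{aj}\neq0$ for some $a\in\mathcal{A}$, and
\item $\mathcal{D}_j\subseteq\mathcal{A}$ if $j\in\mathcal{B}$.
\end{itemize}
They are found by applying these rules until nothing changes. Let $\tilde\kappa^j$ be the vector consisting of $H\kappa^j$ and the entries $\kappa_{aj}$, $a\in\mathcal{A}$. It is nonzero exactly when $j\in\mathcal{B}$. Consider the following conditions.
\begin{enumerate}
\item[(C1)] $H\kappa\leq0$.
\item[(C2)] If $j\in\mathcal{B}$ and reaction $l$ consumes a species in $\mathcal{D}_j$, then $\tilde\kappa^l$ is a positive multiple of $\tilde\kappa^j$.
\end{enumerate}
The first is a nonstrict version of the sign condition in Corollary~1 of~\cite{TRD}. The second says that reactions may compete for a species only if their relevant effects are proportional. It holds automatically if no reaction consumes a species on which another depends.

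\begin{theorem}\label{Thall}
If (C1) and (C2) hold, $\PR$ is exact for every instance of the scheme. Suppose further that a row $\eta^{\top}$ of $H$ has $\eta^{\top}\kappa<0$, and that $\mathcal{F}$ is strictly increasing in $\eta^{\top}\xi_c$ for every cell $c$. Then every optimal solution of $\PR$ solves $\mathcal{P}$.
\end{theorem}
\begin{proof}
Let $(\xi,T,u)$ be feasible for $\PR$. We construct a trajectory with the same input and no greater outputs. Take $R$ in Lemma~\ref{Lemexist} large enough that $\bar\phi(\xi)=\phi(\xi)$.

Partition $\mathcal{B}$ into classes $\mathcal{C}$ by positive proportionality of the $\tilde\kappa^j$, and write $\tilde\kappa^j=\omega_j\nu^{\mathcal{C}}$ with $\omega_j>0$ for $j\in\mathcal{C}$. To any rates $T'$ we associate the extents
\[
x^{\mathcal{C}}(T')=A^{-1}\sum_{j\in\mathcal{C}}\omega_jT'^j\in\mathbb{R}^{s\tau}.
\]
We have $G=A^{-1}\otimes\kappa$, and $\tilde\kappa^j=0$ for $j\notin\mathcal{B}$. In the state $h+GT'$, each species $a\in\mathcal{A}$ is therefore given by
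\[
\xi^a(x)=h^a+\sum_{\mathcal{C}}\nu^{\mathcal{C}}_ax^{\mathcal{C}},\qquad x=x(T').
\]
In the same way the outputs are affine functions of $x$, and they are nonincreasing by (C1). Define
\[
\Phi^{\mathcal{C}}(x)=\sum_{j\in\mathcal{C}}\omega_j\bar\phi^j(\xi(x)),
\]
which makes sense because $\mathcal{D}_j\subseteq\mathcal{A}$. The entry $\Phi^{\mathcal{C}}_c$ depends only on the extents in cell $c$. By (C2), no reaction outside $\mathcal{C}$ consumes a species on which $\Phi^{\mathcal{C}}$ depends. Hence $\Phi^{\mathcal{C}}$ is nondecreasing in the extents of the other classes.

Consider the set
\[
\mathcal{X}=\left\{x\geq x(T)\;:\;Ax^{\mathcal{C}}\leq\Phi^{\mathcal{C}}(x)\textrm{ for all }\mathcal{C}\right\}.
\]
It is closed and contains $x(T)$. It is bounded because $A^{-1}\geq0$ and $\Phi$ is bounded. Let $x^*$ maximize the sum of all entries over $\mathcal{X}$. Suppose that the inequality for class $\mathcal{C}$ and cell $c$ is strict at $x^*$, and increase the entry $x^{*\mathcal{C}}_c$ slightly. That inequality persists by continuity. For the same class in another cell, the left side does not increase and the right side is unchanged. For another class, the left side is unchanged and the right side does not decrease. The new point is in $\mathcal{X}$, a contradiction. Therefore $Ax^{*\mathcal{C}}=\Phi^{\mathcal{C}}(x^*)$ for all $\mathcal{C}$.

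Set $T^{*j}=\bar\phi^j(\xi(x^*))$ for $j\in\mathcal{B}$. Then $x(T^*)=x^*$ regardless of the remaining rates, so that $T^{*j}=\bar\phi^j(h+GT^*)$ for $j\in\mathcal{B}$. By Brouwer's theorem, we can choose the remaining rates so that this also holds for $j\notin\mathcal{B}$. By Lemma~\ref{Lemexist}, $(h+GT^*,T^*)$ is a trajectory. Its outputs are no greater than those of $\xi$ because $x^*\geq x(T)$. It is thus feasible for $\mathcal{P}$ and has no greater cost.

Under the further hypotheses, every reaction is in $\mathcal{B}$ and the cost is strictly decreasing in every extent. If $(\xi,T,u)$ is optimal, then $x^*=x(T)$. This gives $\sum_{j\in\mathcal{C}}\omega_j(\phi^j(\xi)-T^j)=0$ for each class, and hence $T=\phi(\xi)$.
\end{proof}

The construction keeps the input fixed, so it can be carried out separately on parts of the network that exchange no material. Theorem~\ref{Thall} therefore also holds if each such part has its own scheme, even when $\mathcal{U}$, $\mathcal{F}$, and $\mathcal{G}$ couple the parts.

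\subsection{Inexactness and hardness}\label{hard}
Conditions (C1) and (C2) cannot be weakened. Moreover, unless $\textrm{P}=\textrm{NP}$, no other polynomial-time method can handle all instances of any further scheme.

\begin{theorem}\label{Thhard}
Fix a scheme that violates (C1) or (C2). There is a row $\eta^{\top}$ of $H$ for which the following hold with the objective $\sum_c\eta^{\top}\xi_c$, an initial condition, piecewise linear kinetics, and no side constraints.
\begin{enumerate}
\item[(i)] $\PR$ is not exact for some instance with one tank and a fixed input.
\item[(ii)] $\mathcal{P}$ is NP-hard over instances with a fixed horizon, identical parallel tanks, and a polytope $\mathcal{U}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a rational $\alpha>0$ with $\alpha|\kappa_{aj}|\leq1/2$ for all $a$ and $j$. For $a\in\mathcal{D}_j$, let
\[
U_{ja}=\left(I-\frac{\alpha}{2}\kappa^je_a^{\top}\right)^{-1}=I+\beta_{ja}\kappa^je_a^{\top},\qquad\beta_{ja}=\frac{\alpha}{2-\alpha\kappa_{aj}}>0.
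\]
Let $\Lambda$ be the smallest set of row vectors that contains the rows of $H$ and is closed under right multiplication by these matrices. By induction on $t$,
\begin{equation}\label{power}
\lambda U_{ja}^t=\lambda+\beta_{ja}\left(1+q+\dots+q^{t-1}\right)(\lambda\kappa^j)e_a^{\top},\qquad q=1+\beta_{ja}\kappa_{aj}>0.
\end{equation}

\emph{Step 1: there are a $\lambda\in\Lambda$ and a reaction $l$ with $\lambda\kappa^l>0$.} Suppose instead that $\lambda\kappa\leq0$ on $\Lambda$. Then (C1) holds, and we show that (C2) does too.

Let $\mathcal{A}'$ be the set of species $a$ with $e_a^{\top}$ in the span of $\Lambda$. Let $\mathcal{B}'$ be the set of reactions $j$ with $\lambda\kappa^j\neq0$ for some $\lambda\in\Lambda$. These sets obey the first rule defining $\mathcal{A}$ and $\mathcal{B}$ by linearity, and the second by (\ref{power}) with $t=1$. Hence $\mathcal{A}\subseteq\mathcal{A}'$ and $\mathcal{B}\subseteq\mathcal{B}'$.

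Let $j\in\mathcal{B}$, $a\in\mathcal{D}_j$, and $\kappa_{al}<0$. Some $\lambda\in\Lambda$ has $\lambda\kappa^j<0$. If $\kappa_{aj}\geq0$, then $q\geq1$, and (\ref{power}) gives $\lambda U_{ja}^t\kappa^l\to+\infty$, which is impossible. Thus $\kappa_{aj}<0$ and $q<1$. For every $\lambda\in\Lambda$, letting $t\to\infty$ in $\lambda U_{ja}^t\kappa^l\leq0$ now gives
\[
\frac{\lambda\kappa^l}{|\kappa_{al}|}\leq\frac{\lambda\kappa^j}{|\kappa_{aj}|}.
\]
Because $l$ consumes $a$, we have $a\in\mathcal{D}_l$, and the same limit with $j$ and $l$ exchanged gives the reverse inequality. Equality thus holds on the span of $\Lambda$, which contains the rows of $H$ and the unit vectors of $\mathcal{A}$. Hence $\tilde\kappa^l/|\kappa_{al}|=\tilde\kappa^j/|\kappa_{aj}|$. This is (C2), a contradiction.

\emph{Step 2: an inexact instance.} Write the vector from Step~1 as $\lambda=\eta^{\top}U_{j_ta_t}\cdots U_{j_2a_2}$, where the product is empty if $t=1$, and let $j_1=l$. Take one tank with $V=\Delta=1$ and $\xi_0=\one$. In each period $n\leq t$, let $Q^{\textrm{in}}=Q^{\textrm{out}}=1$ and $\xi^{\textrm{in}}(n)=\one-\alpha\kappa^{j_n}>0$. Let all kinetics in that period be zero except those of reaction $j_n$, which are
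\[
\alpha\min\Big\{1,\min_{a\in\mathcal{D}_l}\xi^a\Big\}\quad\textrm{if }n=1,\qquad\alpha\min\Big\{\xi^{a_n},\,2\min_{a\in\mathcal{D}_{j_n}}\xi^a\Big\}\quad\textrm{if }2\leq n\leq t.
\]
In periods $t+1,\dots,\tau$, let all flows and kinetics be zero. These kinetics are concave and physical. For $n\leq t$ the dynamics are
\begin{equation}\label{gadget}
2\xi(n)=\xi(n-1)+\kappa T(n)+\xi^{\textrm{in}}(n).
\end{equation}
Substituting (\ref{gadget}) into the growth constraint gives a scalar fixed point equation with Lipschitz constant at most $1/2$. Each influent therefore has a unique trajectory. For the influent above it is $\xi(n)=\one$, with $T^{j_n}(n)=\alpha$ for $n\leq t$. Denote its cost by $\mathcal{F}_0$.

Suppose that $\xi(1)=\one+\delta$ with $\delta$ small, and that the growth constraints hold with equality in all later periods. Near $\one$, the nonzero kinetics in periods $2\leq n\leq t$ equal $\alpha\xi^{a_n}$. Hence $\xi(n)-\one=\frac12U_{j_na_n}(\xi(n-1)-\one)$ in these periods, and $\xi(n)=\xi(t)$ afterward. The cost is exactly
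\[
\mathcal{F}_0+g\delta,\qquad g=g_0+(\tau-t)2^{1-t}\lambda,
\]
where the row vector $g_0$ does not depend on $\tau$. Fix $\tau$ large enough that $g\kappa^l>0$.

Now lower $T^l(1)$ to $\alpha-\epsilon$, with $\epsilon>0$ small, so that $\delta=-\epsilon\kappa^l/2$. The kinetics of reaction $l$ in the first period are at least $\alpha-\epsilon/4$, so the resulting point is feasible for $\PR$. Its cost is $\mathcal{F}_0-\epsilon g\kappa^l/2<\mathcal{F}_0$, which proves (i).

\emph{Step 3: hardness.} Add $v(2\cdot\one-\alpha\kappa^l)$ to the first influent, where $|v|\leq\epsilon$ and $\epsilon>0$ is a sufficiently small rational constant. Substitution into (\ref{gadget}) and the kinetics shows that the trajectory has
\[
T^l(1)=\alpha(1+\min\{v,0\}),\qquad\delta=v\one-\frac{\alpha}{2}\max\{v,0\}\kappa^l.
\]
Two copies of the tank with parameters $v$ and $-v$ therefore have total cost $2\mathcal{F}_0-\gamma|v|$, where $\gamma=\alpha g\kappa^l/2>0$. All constants so far are rational and depend only on the scheme.

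Given positive integers $b_1,\dots,b_d$, it is NP-complete to decide whether they can be split into two sets with equal sums~\cite{Karp}. Take $d$ such pairs of tanks with parameters $v_1,\dots,v_d$, and let $\mathcal{U}$ be given by $|v_i|\leq\epsilon$ and $\sum_ib_iv_i=0$. The optimal value of $\mathcal{P}$ is at most $d(2\mathcal{F}_0-\gamma\epsilon)$ if and only if some feasible $v$ has $|v_i|=\epsilon$ for all $i$. This happens if and only if the split exists, which proves (ii).
\end{proof}

Theorem~\ref{Thhard} is a worst-case statement whose kinetics are piecewise linear and vary with time. It does not assert hardness for Monod or Contois kinetics in particular. When (C2) fails, the relaxation may well be exact for a given network and range of slopes, and Theorem~\ref{Thtest} determines whether it is.

\section{Examples}\label{app}

\subsection{The gradostat}
With a single reaction, (C2) is automatic. Let $H$ have rows $[1,0]$, $[0,-1]$, and $[f_S,f_X]$, where $f_X\leq f_S/y$. Then (C1) holds. By Theorem~\ref{Thall}, the relaxation is exact when we minimize any nonnegatively weighted sum of the terms $f_SS_i(n)+f_XX_i(n)$, subject to upper limits on substrate and lower limits on biomass. This is true for every horizon and step, and for both boundary conditions.

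In steady state, summing the substrate balances shows that the total biogas production is
\[
\sum_iV_{ii}T_i=y\sum_i\left(Q_i^{\textrm{in}}S_i^{\textrm{in}}-Q_i^{\textrm{out}}S_i\right).
\]
For each input, its negative is nondecreasing in $S$. The relaxation of biogas maximization is therefore exact on every outflow connected network and for all physical kinetics. Corollary~1 of~\cite{TR} assumes $\partial_S\phi/y\geq\partial_X\phi$, which, as noted there, Contois growth does not satisfy everywhere.

\subsection{Competing reactions}
Consider one tank with an initial condition and dilution rate $d=Q^{\textrm{out}}/V>0$. One reaction removes a substrate $S$, and a second converts it to a less harmful product $Y$:
\[
\kappa=\begin{bmatrix}-1&-1\\0&1\end{bmatrix},\qquad\mathcal{F}=\sum_{n=1}^{\tau}\left(S(n)+fY(n)\right),\quad0<f<1.
\]
The sign condition of Corollary~1 in~\cite{TRD} holds, but (C2) fails. Let the kinetics be as in Example~\ref{ex:monod}, with largest slopes $L_1$ and $L_2$ in every period, and define
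\[
L=L_1+L_2,\qquad q=\frac{1}{1+\Delta(d+L)},\qquad\theta=\frac{1}{1+\Delta d}.
\]
In (\ref{impulse}), reaction $j$ responds with the rate $L_j\min\{S,0\}$. Number the periods so that the impulse occurs at $n=1$. An impulse in either reaction gives $S(n)=-\Delta q^n$. For the first reaction $Y(n)<0$, so its entries of $\Theta$ are positive. For the second, $Y(n)=\Delta(L_1\theta^n+L_2q^n)/L$. If $t$ periods remain, counting that of the impulse, its entry of $\Theta$ is
\[
\frac{\Delta}{L}\sum_{n=1}^t\left((L-fL_2)q^n-fL_1\theta^n\right).
\]
Because $q<\theta$, every term after a negative one is negative, and it suffices to check $t=\tau$. By Corollary~\ref{CorMonod}, $\PR$ is exact for all inputs and biomasses if and only if
\[
(L-fL_2)\frac{1-q^{\tau}}{d+L}\geq fL_1\frac{1-\theta^{\tau}}{d}.
\]
This holds for every horizon if and only if $f\leq d/(d+L_1)$. Below this threshold the relaxation is exact despite the competition. Above it, exactness fails on long intervals however small $\Delta$ is, so the sign condition of~\cite{TRD} cannot suffice on such intervals.

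\subsection{Wastewater treatment}
The numerical example in~\cite{TRD} allocates sewage to three parallel plants over 1345 periods. The relaxation was found to be exact, although the periodic boundary condition and concentration limits place the problem outside the theory given there.

The species are biochemical oxygen demand, ammonia, nitrite, and nitrate. Reaction $j$ has Monod kinetics in species $j$ with exogenous biomass, and
\[
\kappa_i=\begin{bmatrix}-1&0&0&0\\0&-1&0&0\\0&1/y_i&-1&0\\0&0&1/y_i'&-1\end{bmatrix},\qquad y_i\geq0.25,\quad y_i'\geq0.64.
\]
We can take $\pi=[1,8,2,1]^{\top}$. The objective is $\sum_{n,i}Q_i^{\textrm{out}}\eta^{\top}\xi_i(n)$ with $\eta=[2,2,0.3,0.1]^{\top}$, and the side constraints are upper limits on the first two species.

Let $H$ have rows $\eta^{\top}$, $e_1^{\top}$, and $e_2^{\top}$. The first two rows of $\kappa_i$ are nonpositive, and
\[
\eta^{\top}\kappa_i\leq[-2,\,-0.8,\,-0.14,\,-0.1]<0,
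\]
so (C1) holds. Only reaction $j$ consumes species $j$, so (C2) holds. The plants exchange no material, and each has positive outflow. By Theorem~\ref{Thall} and the remark after it, every optimal solution of the relaxation solves the nonconvex problem. The conclusion does not depend on the influent data, biomass profiles, Monod parameters, time step, or horizon.

\section{Conclusion}
We have characterized the exactness of the convex relaxation of bioprocesses in two ways. For a given network and range of slopes, it is decided by one impulse response per reaction rate. Across all networks and horizons, it is decided by a condition on the reaction scheme, whose failure makes the nonconvex problem NP-hard.

Both characterizations concern families of problems, and an individual problem that fails them may still have an exact relaxation. Two questions remain: whether the hardness in Theorem~\ref{Thhard} persists under time-invariant Monod or Contois kinetics, and what replaces (C2) when species are transported or decay at different rates.

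\end{document}
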